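# Critical Gains for Uniform Gaussian Process Error Bounds in Contraction $\mathcal L_1$-Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present two examples and a converse that show how far the Gaussian process (GP) error bounds behind $\mathcal{CL}_1$-$\mathcal{GP}$ tubes can be improved. Those bounds are uniform over the state space, and inflate the posterior standard deviation by a factor of order at least $\sqrt n$ in dimension $n$. Whether this factor is needed depends on a loop gain $\vartheta$, the posterior standard deviation of a directional derivative times the gain of the plant. Fix a plan, a finite horizon, the number of inputs and the feedback gain, and assume accurate adaptation. With a global control contraction metric of any curvature, the factor can be removed once $\vartheta\lesssim1/\log n$. At constant $\vartheta$, a contracting single-input plant attains it. With only incremental exponential stability, a factor $n^{1/2-\varepsilon}$ is attained already at $\vartheta$ of order $n^{-1/2+\varepsilon}$, and the exponent $-1/2$ is optimal. The examples use a squared-exponential prior with no data, and are fast relative to the prescribed filter bandwidth.

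## 1 Introduction

A safety certificate for a learned model must bound the model error along the closed-loop trajectory. That trajectory depends on the error, so a pointwise confidence interval does not apply to it. The $\mathcal{CL}_1$-$\mathcal{GP}$ framework of Gahlawat et al. [1] resolves this by bounding the error and its gradient everywhere. The posterior standard deviations then enter the tube multiplied by $\sqrt\beta$, where $\beta$ is a logarithmic covering number and grows linearly with $n$.

This looks wasteful. A trajectory is a curve, a single-input plant receives only one scalar signal from its uncertainty, and contraction erases the past. Can such a plant find the worst values of an $n$-dimensional random field?

### 1.1 Our Contributions

We show that it can, and we determine the exponent of the critical loop gain for two classes of plants. In the table, the number of inputs and the feedback gain are treated as constants.

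| Plant | Dimension-free tube when | Example |
|---|---|---|
| Has a global control contraction metric (CCM) | $\vartheta\lesssim1/\log n$ | factor $\sqrt n$ at $\vartheta\asymp1$ |
| Incrementally exponentially stable | $\vartheta\lesssim n^{-1/2}$ | factor $n^{1/2-\varepsilon}$ at $\vartheta\asymp n^{-1/2+\varepsilon}$ |

The tubes concern a fixed plan on a finite horizon, and include a term for the adaptation error. The examples use no data and are built for a prescribed bandwidth. They start on the plan and reach the stated error, with high probability, in time $O(\log n)$.

The two classes obey the same deterministic disturbance bound, yet their critical gains differ by almost $\sqrt n$. The second example shows that *no dimension-free small-gain condition on incremental stability justifies pointwise error bounds*. A CCM does better because of its Killing condition, which [1] uses to avoid re-synthesizing the metric. We show that this condition also bounds the metric entropy of the states reachable inside a tube, independently of dimension and curvature.

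### 1.2 Related Work

The bounds of [1] extend those of Lederer et al. [3], which build on [4]. They are inserted into the controller of [2]. Later work makes tracking bounds depend on the local data density [5], or replaces the grid argument by chaining [6] or the Borell–TIS inequality [7]. Uniform bounds of this kind still pay for the size of the domain. Other approaches sample the dynamics [8] or propagate moments approximately [9]. The lower bound of [10] concerns confidence widths under adaptively chosen data, whereas our data are fixed and the plant performs the search. We know of no published example in which a plant of vanishing loop gain nearly attains a uniform bound.

We borrow several tools. Feedback integrated along a path is from [11]. Interpolation between noisy and noise-free trajectories is used in stochastic contraction [12], and Stratonovich variational dynamics are studied in [13]. Deducing entropy bounds from Gaussian shifts follows Kuelbs and Li [14]. The second example implements Forney's concatenated codes [15] in a differential equation.

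## 2 Preliminaries and Problem Statement

We study
$$\dot x=f(x)+B(x)\big(u+h(\xi(t),x)\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
with a known, absolutely continuous parameter $\xi$. Let $\nu_N$ be the posterior mean of $h$ given $N$ samples. Put $\tilde h=h-\nu_N$ and $\hat f(t,x)=f(x)+B(x)\nu_N(\xi(t),x)$. The maps $\hat f$ and $B$ are smooth in $x$ with bounded derivatives, and $\|B\|\le\Delta_B$.

A *plan* is a solution of $\dot x_d=\hat f(t,x_d)+B(x_d)u_d$ on $[0,T]$ with bounded $u_d$. It is determined by the data, and $x(0)=x_d(0)$. Probabilities are conditional on the data. The letters $c,C$ denote positive universal constants.

**Problem Statement:** Determine when a tube around the plan can be certified from the posterior standard deviations with a multiplier independent of $n$.

### 2.1 Bayesian learning

**Assumption 2.1.** The components $\tilde h_i$ are independent, continuous, centered Gaussian processes with
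$$\operatorname{sd}\tilde h_i(\xi,x)\le\sigma,\qquad \operatorname{sd}\big(\tilde h_i(\xi,x)-\tilde h_i(\xi',x')\big)\le\sigma_x\|x-x'\|+\sigma_\xi\|\xi-\xi'\|.$$

A squared-exponential prior with variance $\sigma^2$ and length scale $\ell$ has $\sigma_x=\sigma/\ell$.

### 2.2 $\mathcal{CL}_1$ control

For a vector field $a$, write $\mathcal L_aM=\partial_aM+M\frac{\partial a}{\partial x}+\frac{\partial a}{\partial x}^{\!\top}M$. Let $b_j$ be the columns of $B$. We compare two alternative assumptions.

**Assumption 2.2 (CCM).** There are a smooth metric $M$ and constants $\lambda,\underline\alpha,\overline\alpha>0$ and $\zeta\ge0$ such that, on all of $\mathbb R^n$,
$$\underline\alpha I\preceq M\preceq\overline\alpha I,\qquad \mathcal L_{b_j}M=0,\qquad \mathcal L_{\hat f}M+2\lambda M\preceq2\zeta MBB^\top M.$$
In this case set $G=\Delta_B\sqrt{\overline\alpha/\underline\alpha}/\lambda$ and $\kappa=1+\zeta\overline\alpha\Delta_B^2/\lambda$.

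This is the CCM condition of [1] in the multiplier form of [11], imposed globally with a constant multiplier. The middle identity is the Killing condition.

**Assumption 2.3 (Incremental stability).** Any two solutions of $\dot x=\hat f+Bu$ with the same input satisfy $\|x(t)-x'(t)\|\le Ke^{-\lambda(t-s)}\|x(s)-x'(s)\|$ for $t\ge s$. In this case set $G=K\Delta_B/\lambda$ and $\kappa=1$.

**Definition 2.1.** The *loop gain* is $\vartheta=\sigma_xG$.

The input is $u=u_d+k_c+u_a$. Under Assumption 2.2, $k_c$ is the feedback of [1]: the smallest input that makes the Riemannian energy between $x_d$ and $x$ decay at rate $2\lambda$ under the learned dynamics. Under Assumption 2.3, $k_c=0$.

The adaptive input is $u_a=-C(s)\hat\mu$. Here $\hat\mu$ is the adaptive estimate, and the filter $C(s)=\omega/(s+\omega)$ starts at rest. The closed loop is
$$\dot x=\hat f+B(u_d+k_c+w),\qquad w=(1-C(s))\tilde h+\tilde\eta,\qquad\tilde\eta=C(s)(\tilde h-\hat\mu).\tag{1}$$
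The adaptation error $\tilde\eta$ vanishes for the reference system of [2]. We take a bound on it as a hypothesis.

## 3 Critical Gains for Uniform Error Bounds

We first state the lower bounds. The plants are constructed in Section 4 and analyzed in Appendix A.

**Theorem 3.1.** *Let $\lambda,\sigma,\ell,U>0$ and $T=7\lambda^{-1}\log n$. In each case below there are a smooth time-invariant single-input plant on $\mathbb R^n$ with $1\le\|B\|\le3$, a subset $p$ of its coordinates, and a plan with $u_d=0$, with the following property. Let $N=0$, and let $h$ be the centered GP with kernel $\sigma^2\exp(-\|p-p'\|^2/2\ell^2)$. With probability at least $1-n^{-1/3}$, the stated inequality holds for every input $u$ that is bounded by $U$ and $U$-Lipschitz in time.*

*(a) If $n\ge n_0$ and $\sigma/(\ell\lambda)\ge C$, the plant satisfies Assumption 2.2 with $\zeta=0$ and $\overline\alpha/\underline\alpha\le6$, and*
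$$\|x(T)-x_d(T)\|\ge c\sqrt n\,\sigma/\lambda.$$

*(b) If $0<\varepsilon<1/2$, $n\ge n_0(\varepsilon)$ and $\sigma/(\ell\lambda)\ge n^{-1/2+\varepsilon}$, the plant satisfies Assumption 2.3 with $K$ depending only on $\varepsilon$, and*
$$\|x(T)-x_d(T)\|\ge n^{1/2-\varepsilon}\sigma/\lambda.$$

The converse is proved in Appendix B.

**Theorem 3.2.** *Let Assumption 2.1 hold, together with one of the following:*

*(a) Assumption 2.2 and $\vartheta\le c/(\kappa^{3/2}\sqrt m\log2n)$;*

*(b) Assumption 2.3 and $\vartheta\le c/\sqrt n$.*

*Fix a plan, $\delta\in(0,1)$, $\epsilon_a\ge0$ and $V\in(0,\infty]$. Define*
$$\sigma_\omega=\epsilon_a+\min\Big\{2\sigma,\frac{\kappa\lambda\sigma+V}{\omega}\Big\},\qquad \rho=72\,G\sigma_\omega\sqrt{\log\frac{6^m\lceil\kappa\lambda T\rceil}{\delta}}.$$
*With probability at least $1-\delta$, every solution of (1) satisfies $\|x-x_d\|\le\rho$ on each interval $[0,t_1]\subset[0,T]$ on which $\|\tilde\eta\|\le\epsilon_a$ and $\sigma_x\|\dot x\|+\sigma_\xi\|\dot\xi\|\le V$.*

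Three comments relate these results to [1].

*What can be improved.* Theorem 3.2(a) has the form of the tube in [1], with a value term and a derivative term, both of order $1/\omega$. Standard deviations replace the uniform bounds, and no covering number appears. The choice $V=\infty$ is allowed, so no bound on the speed of the plant is needed. Unlike in [1], the good event depends on the plan.

*What cannot be improved.* Theorem 3.1(a) applies to $\mathcal{CL}_1$-$\mathcal{GP}$ with any prescribed bandwidth, adaptation rate and bound $|\hat\mu|\le\Delta$. Indeed, $\zeta=0$ gives $k_c=0$, while $|u_a|\le\Delta$ and $|\dot u_a|\le2\omega\Delta$. Both parts also cover $\tilde\eta=0$, since the proof gives $|h|\le C\sigma\sqrt n$ along trajectories. Hence a certificate computed from $n,\omega,\sigma,\sigma_x$ and the constants of Assumption 2.2 must contain the factor $\sqrt n$ once $\vartheta$ exceeds a constant. This does not contradict [1], whose bandwidth conditions exclude plants that are fast relative to the filter.

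*A CCM gives more than incremental stability.* Take the plant of Theorem 3.1(b) with $\sigma/(\ell\lambda)=n^{-1/2+\varepsilon}$ and $n$ large. Its overshoot $K$ is bounded. Yet every metric satisfying Assumption 2.2 for it at rate $\lambda$ has $\lambda G\kappa^{3/2}\ge n^{1/2-2\varepsilon}$. Otherwise Theorem 3.2(a), applied with $\tilde\eta=0$ and small $\omega$, would contradict the lower bound.

## 4 Examples

Rescale time and space so that $\lambda=\ell=1$. Then $\sigma$ stands for $\sigma/(\ell\lambda)$.

Both plants work in the same way. A weak probe measures $\nabla h$, and the plant selects the best aligned of exponentially many directions $v$. It then oscillates along $v$ with a waveform that encodes $v$. The uncertainty returns this waveform with gain of order $\sigma\sqrt n$, and a stable *receiver* decodes it and reinforces the selection.

Let $k$ be large. Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $k+1,\dots,3k-1$, with the inner product of $L^2(d\theta/2\pi)$. Its dimension is $d=4k-2$. Its reproducing kernel $\mathbf k_\theta$ satisfies $\langle g,\mathbf k_\theta\rangle=g(\theta)$ and $\|\mathbf k_\theta\|=\sqrt d$. Lemma A.1 gives a set $\mathcal C\subset\mathcal V$ with
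$$|\mathcal C|=\lfloor e^{k/64}\rfloor,\qquad\|v\|=1,\qquad\sup_\theta|v(\theta)|\le2,\qquad\langle v,v'\rangle\le\tfrac12\ \ (v\ne v').\tag{2}$$

Define the *margin*
$$\chi_v(Y)=\min_{v'\ne v}\langle v-v',Y\rangle.$$
It is 2-Lipschitz, positively homogeneous and superadditive. Also $\chi_v(v)\ge\frac12$, and $\chi_{v'}\le-\chi_v$ for $v'\ne v$.

We use the last inequality as follows. If each map $\phi_v$ is $L$-Lipschitz and vanishes where $\chi_v\le0$, then $\sum_v\phi_v$ is $L$-Lipschitz. Indeed, at most one term is nonzero at any point, and a segment joining two different supports contains a point where all terms vanish.

A receiver is a system $\dot y=F(t,y)+b_0w$, $y(0)=0$, driven by $w=u+h$. It comes with a readout $Y=Q(t)y\in\mathcal V$, waveforms $S_v(t)$, a signal gain $\mu$ and an error gain $\mu'$.

**Example 4.1 (Resonator Bank).** Take complex states
$$\dot z_j=(-1+\mathrm ij\Omega)z_j+\sqrt{2/d}\,w\quad(k<j<3k),\qquad\dot z_*=(-1+3\mathrm ik\Omega)z_*+w.$$
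The readout is the polynomial $Y^{\rm b}(\theta)=\sqrt2\operatorname{Re}\sum_jz_je^{\mathrm ij(\theta-\Omega t)}$. It is an isometric image of $(z_j)$, and
$$\dot Y^{\rm b}=-Y^{\rm b}+w\,\mathbf k_{\Omega t}/\sqrt d.\tag{3}$$
Set $S_v(t)=v(\Omega t)+\cos3k\Omega t$ and $\mu=\mu'=d^{-1/2}$. The state $z_*$ will carry the tracking error.

The bank loses a factor $\sqrt d$, which is why it needs $\sigma\gtrsim1$. The next receiver avoids almost all of this loss.

**Example 4.2 (Cascade of Decoders).** Fix a multiple $q\ge8$ of four with $\log32/\log(q/4)\le\varepsilon/2$. Put $N_j=4^{(q/4)^j}$, and let $J$ be minimal with $N_J\ge|\mathcal C|$.

Let $\mathcal C_0=\{\pm1,\pm\mathrm i\}\subset\mathbb R^2$ and $\mathcal C_J=\mathcal C$. For $0<j<J$, let $\mathcal C_j$ consist of $N_j$ unit vectors in dimension $24(q/4)^j$, with pairwise inner products at most $\frac12$. Give each $v\in\mathcal C_j$, $j\ge1$, a *word* $(v^1,\dots,v^q)\in\mathcal C_{j-1}^q$, so that any two words differ in at least $q/4$ places. Lemma A.1 provides these objects.

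For a $q$-tuple of vectors $z$, put $\|z\|_1=\sum_i\|z^i\|$ and
$$\chi_{j,v}(z)=\min_{v'\in\mathcal C_j\setminus\{v\}}\sum_i\langle v^i-v'^i,z^i\rangle.$$
This function is 2-Lipschitz for $\|\cdot\|_1$, and it is at least $q/8$ at the word of $v$. Scale it down so that it equals $q/8$ there. For a saturation level $\Lambda$, define
$$D_j(z)=\sum_{v\in\mathcal C_j}\min\{\chi_{j,v}(z)_+/4,\ \Lambda\}\,v.$$
Then $D_j$ is bounded and $\frac12$-Lipschitz for $\|\cdot\|_1$. Moreover,
$$D_j\big(\tfrac aq(v^1,\dots,v^q)\big)=\tfrac a{32}\,v\qquad(0\le a\le\Lambda).\tag{4}$$

Let $D_0$ be half the projection onto the disc of radius $\Lambda$ in $\mathbb C$. Let $\beta_j^i(t)$ be the indicator of $\lfloor qt/P_j\rfloor\equiv i\pmod q$. With rates $\lambda_j\ge4$, add to the bank the states
$$\begin{aligned}
\dot y_0&=(-\lambda_0+\mathrm i\Omega_0)y_0+w,&o_0&=e^{-\mathrm i\Omega_0t}D_0(\lambda_0y_0),\\
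\dot y_j^i&=-\lambda_jy_j^i+\beta_j^i(t)\,o_{j-1},&o_j&=D_j(\lambda_jy_j)\qquad(1\le j\le J),\\
\dot y_{J+1}&=-y_{J+1}+o_J.
\end{aligned}$$
The readout is $Y=Y^{\rm b}+y_{J+1}$.

To transmit $v$, set $v_J(t)=v$, and let $v_{j-1}(t)$ be letter $i$ of $v_j(t)$ whenever $\beta_j^i(t)=1$. Put
$$S_v(t)=v(\Omega t)+\cos3k\Omega t+\operatorname{Re}\big(v_0(t)e^{\mathrm i\Omega_0t}\big),\qquad\mu=d^{-1/2}+\tfrac1432^{-J},\qquad\mu'=2.$$
Finally mollify $D_j$, $\beta_j^i$ and the last term of $S_v$, changing each $D_j$ by at most $\frac12$. This preserves the bounds, the Lipschitz constants and the identity $\sum_i\beta_j^i=1$.

Minimality of $J$ gives $2(q/4)^{J-1}\le k$. Hence $y_1,\dots,y_J$ have total dimension at most $24qk$, and
$$\mu\ge k^{-\varepsilon/2}/128.\tag{5}$$

**Closing the loop.** In both examples $1\le\|b_0\|\le\sqrt3$, $\|Q\|\le\sqrt2$ and $|S_v|\le4$. Given $r\le1/32$, define
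$$\alpha_v(Y)=\min\{\chi_v(Y)_+/32,\ r\},\qquad\Psi(t,y)=d^{-3}\frac{\mathbf k_{\Omega t}}{\sqrt d}+\sum_{v\in\mathcal C}\alpha_v(Q(t)y)\,S_v(t)\,v.\tag{6}$$
Then $\|\Psi\|\le1$, and $\Psi$ is $(\sqrt2/4)$-Lipschitz in $y$.

Two modifications preserve these properties. Mollify the $\alpha_v$ with a common kernel, changing $\Psi$ by at most $d^{-6}$. Then precompose in $y$ with a smooth, compactly supported, 1-Lipschitz map that is the identity on a large ball.

To remove the explicit time, let $\mathsf t$ be smooth, compactly supported, and equal to $-\frac12\log$ on $[e^{-2T},1]$. The plant is
$$\dot y=F(\mathsf t(\phi/\phi_0),y)+b_0(u+h),\qquad\dot\phi=-2\phi,\qquad\dot{\tilde p}=-\tilde p\quad(\tilde p\in\mathcal V),\tag{7}$$
written in the coordinates
$$x=(y,\phi,p),\qquad p=\tilde p+\Psi(\mathsf t(\phi/\phi_0),y).\tag{8}$$
It starts at $y=0$, $\phi=\phi_0$, $\tilde p=0$. Thus $p(t)=\Psi(t,y(t))$ on $[0,T]$ for every input. The plan is the solution with $u+h=0$, and it has $z_*=0$.

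Take $k=\lfloor n/8\rfloor$ in Example 4.1 and $k=\lfloor n/(30q)\rfloor$ in Example 4.2. Pad to dimension $n$ with decoupled states $\dot x_i=-x_i$.

## 5 Conclusion

We have located the loop gain at which tracking tubes need uniform GP bounds, for a fixed plan and with the number of inputs and the feedback gain held constant. It lies between $c/\log n$ and $C$ for plants with a global CCM. Under incremental stability alone, its exponent tends to $-1/2$ as the permitted overshoot grows. We do not know whether the logarithm is necessary. Examples with a slow plant or with a nonempty data set are also left open.

## Appendix A: Proof of Theorem 3.1

Both appendices use the following standard facts [16] about bounded, separable, centered Gaussian processes $X,X'$.

- *Sudakov–Fernique.* If the increments of $X$ have variance at most those of $X'$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
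- *Sudakov minoration.* If $L$ of the variables are pairwise at $L^2$-distance at least one, then $\mathbb E\sup X\ge c\sqrt{\log L}$.
- *Borell–TIS.* If all variances are at most $s^2$, each tail of $\sup X-\mathbb E\sup X$ beyond $ts$ has probability at most $e^{-t^2/2}$.

We treat the codes, the random field and the receivers in turn, and then close the loop.

**Lemma A.1 (Existence of the codes).** *The sets $\mathcal C$ and $\mathcal C_j$ and the words of Section 4 exist.*

*Proof.* The functions $\Phi_i(\theta)=k^{-2}\big|\sum_{j=0}^{k-1}e^{\mathrm ij(\theta-2\pi i/k)}\big|^2$, $1\le i\le k$, are nonnegative and sum to one. For $a\in\mathbb R^k$, put $s_a=\sqrt2\cos(2k\theta)\sum_ia_i\Phi_i\in\mathcal V$. With $\hat a_j=k^{-1}\sum_ia_ie^{-2\pi\mathrm iij/k}$, Parseval's identity gives
$$\|s_a\|^2=\sum_{j=0}^{k-1}\big[(1-j/k)^2+(j/k)^2\big]|\hat a_j|^2\in\Big[\frac{\|a\|^2}{2k},\frac{\|a\|^2}{k}\Big].$$
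For a sign vector $a$, we get $\|s_a\|^2\ge\frac12$ and $\sup|s_a|\le\sqrt2$. For independent random sign vectors, Hoeffding's inequality gives $\Pr\{\langle s_a,s_{a'}\rangle>\frac14\}\le e^{-k/32}$. A union bound and normalization give (2).

Two independent normalized sign vectors in dimension $12\log_2N_j$ have inner product above $\frac12$ with probability at most $N_j^{-2}$. This gives $\mathcal C_j$.

Over an alphabet of size $L\ge4$, a Hamming ball of radius $q/4$ contains at most $2^qL^{q/4}\le L^{3q/4}$ words. Greedy selection therefore gives $L^{q/4}$ words. ∎

**Lemma A.2 (A well-separated best direction).** *Regard $h$ as a function of $p\in\mathcal V$, and write $\nabla h(0)=\sigma g$. There is a universal $c_0\in(0,1]$ such that, with probability at least $1-C/\sqrt d$:*

1. *$|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$ are at most $C\sigma\sqrt d$ on the unit ball;*
2. *some $v_*\in\mathcal C$ has $\langle g,v_*\rangle\ge c_0\sqrt d$ and $\chi_{v_*}(g)\ge1/d$.*

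*Proof.* The spectral measure of $h/\sigma$ is standard Gaussian, and so is $g$. On the product of two unit balls, the process $a^\top\nabla^2h(p)a$ therefore has variance at most $3\sigma^2$. Its increments have standard deviation at most $C\sigma(\|p-p'\|+\|a-a'\|)$. Sudakov–Fernique and Borell–TIS bound it, and its negative, by $C\sigma\sqrt d$. Integrating from the origin gives item 1.

Let $v_*$ maximize $\langle g,v\rangle$. By (2), Sudakov minoration and Borell–TIS, $\langle g,v_*\rangle\ge c_0\sqrt d$ except with probability $e^{-cd}$.

The cones $A_v=\{\chi_v>0\}$ partition $\mathcal V$ up to a null set, and $\chi_v>t/2$ on $A_v+tv$. Hence
$$\Pr\{\chi_{v_*}(g)>t/2\}\ge\sum_v\Pr\{g\in A_v+tv\}=\mathbb E\,e^{-t\langle g,v_*\rangle-t^2/2}\ge e^{-t\sqrt d-t^2/2},$$
where the last step is Jensen's inequality. Take $t=2/d$. ∎

**Lemma A.3 (Stability of the receivers).** *For all choices of the parameters, $\|y\|+\|\dot Y\|\le C_k(1+\sup|w|)$, where $C_k$ depends only on $k$. In Example 4.2, two solutions with the same input satisfy*
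$$\|y(t)-y'(t)\|\le3\sqrt q\,e^{-(t-s)}\|y(s)-y'(s)\|.$$
*The latter bound persists if the time argument of $F$ is replaced by any continuous function of time.*

*Proof.* Induction gives $|o_j|\le1+\sup|w|$. Together with (3), this proves the first claim.

The bank contracts at rate one. For the cascade, let $\delta_j$ be $e^t$ times the norm of $y_j-y_j'$, using $\|\cdot\|_1$ for $1\le j\le J$. Put $\lambda_{J+1}=1$. Since $\lambda_j/2\le\frac23(\lambda_j-1)$ for $j\le J$,
$$\dot\delta_j\le-(\lambda_j-1)\delta_j+\tfrac23(\lambda_{j-1}-1)\delta_{j-1},$$
with the last term absent for $j=0$.

The corresponding linear system is positive and triangular, and it conserves $\sum_j(3/2)^j\delta_j$. By comparison and superposition,
$$\delta_j(t)\le\sum_{i\le j}(2/3)^{j-i}\delta_i(s).$$
This convolution has norm at most 3 on $\ell^2$. Finally, $\|z\|\le\|z\|_1\le\sqrt q\|z\|$. ∎

**Lemma A.4 (Reception).** *Given $\Lambda,\eta>0$, the parameters of either receiver can be chosen so that the following holds on $[0,T]$. Let $v\in\mathcal C$, let $g_0\in\mathcal V$ with $\|g_0\|\le\Lambda$, and let*
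$$w=a_0(t)+g_0(\Omega t)+a(t)S_v(t)+w_1(t),\qquad a\ge0,\quad|w_1|\le a_1,$$
*where $a_0,a,a_1$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz. Then $\|Y-\bar Y\|\le\eta$ for a function $\bar Y$ with $\bar Y(0)=0$ and*
$$\dot{\bar Y}=-\bar Y+g_0/\sqrt d+\mu av+E,\qquad\|E\|\le\mu'a_1.\tag{9}$$
*Moreover,*
$$|z_*(t)|\ge\int_0^te^{-(t-s)}\big(a(s)/2-a_1(s)\big)ds-\eta.\tag{10}$$

*Proof.* Let $\|\varphi\|_{BV}$ be the supremum norm plus the total variation on $[0,T]$. If $\beta$ has period $P$ and mean zero, integration by parts gives
$$\Big\|\int_0^t\varphi\beta\Big\|\le P\sup\|\beta\|\,\|\varphi\|_{BV},\qquad\|\lambda_je^{-\lambda_j\cdot}*\varphi-\varphi\|_{L^1}\le\|\varphi\|_{BV}/\lambda_j.\tag{11}$$
All errors below are uniform over the admissible inputs.

*The bank.* Omit for now the term of $S_v$ at frequency $\Omega_0$. The mean of $\varphi(\theta)\mathbf k_\theta$ over a period is the projection of $\varphi$ onto $\mathcal V$. This projection fixes $g_0$ and $v$, and annihilates constants and $\cos3k\theta$. By (3) and (11), $w-w_1$ therefore acts as the forcing $(g_0+av)/\sqrt d$, up to an error $O(1/\Omega)$ in $Y^{\rm b}$.

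Replace $w_1\mathbf k_{\Omega t}/\sqrt d$ by its mean over each period, again at a cost $O(1/\Omega)$. By Bessel's inequality, that mean has norm at most $a_1/\sqrt d+O(1/\Omega)$. This gives (9) for the bank. The same averaging, applied to $\operatorname{Re}(e^{-3\mathrm ik\Omega t}z_*)$, gives (10). Fix $\Omega$ large. This settles Example 4.1.

*The cascade.* We analyze it before mollification. Differences between two signals propagate through a stage according to
$$|\Delta o_j|\le\tfrac12\,\lambda_je^{-\lambda_j\cdot}*|\Delta o_{j-1}|,\qquad o_{-1}:=w.\tag{12}$$
Thus $w_1$ changes $o_J(t)$ by at most $a_1(t)+\Lambda\sum_j\lambda_j^{-1}$. The first part goes into $E$, and the second is small for large rates. We may now take $w_1=0$.

By (12), errors do not grow in $L^1$. It therefore suffices to show that each stage, given its ideal input, is arbitrarily close in $L^1$ to its ideal output $\frac1432^{-j}a(t)v_j(t)$.

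Choose the parameters in the order $\lambda_J,P_J,\dots,\lambda_1,P_1,\lambda_0,\Omega_0$. For $j\ge1$ and ideal input, $\lambda_jy_j^i$ is the low-pass filtered version of
$$\tfrac1432^{-(j-1)}\beta_j^i(t)\,a(t)\,v_j(t)^i.$$
The $BV$ norm of $av_j^i$ is bounded in terms of parameters already chosen. By (11), we can take $\lambda_j$ so large that the filter nearly reproduces $av_j^i$. We then take $P_j$ so small that $\beta_j^i$ may be replaced by its mean $1/q$. Now (4) gives the ideal output.

For $j=0$, the signal $\lambda_0e^{-\mathrm i\Omega_0t}y_0$ is the filtered version of $e^{-\mathrm i\Omega_0t}w$. The latter equals $\frac12av_0$ plus functions of bounded variation multiplied by $e^{-\mathrm i\Omega_0t}$ or $e^{-2\mathrm i\Omega_0t}$. Take $\lambda_0$ large, and then $\Omega_0$ large. This last choice also makes the effect of the omitted term on the bank arbitrarily small.

Finally, mollification changes $D_j$ arbitrarily little in the uniform norm, and $\beta_j^i$ and $S_v$ arbitrarily little in $L^1$. An $L^1$ error in $o_J$ causes at most the same uniform error in $y_{J+1}$. Adding the bank and the cascade gives (9). ∎

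**Proof of Theorem 3.1.**

*The class of the plant.* Choose $\phi_0$ last. Take it so large that the $\phi$-derivative of the first equation in (7) has norm at most one, and the term $\Psi$ in (8) is $\frac12$-Lipschitz in $(y,\phi)$. Then the map (8) and its inverse are $\frac32$-Lipschitz, so $1\le\|B\|\le3$. The cutoffs make all derivatives of $f$ and $B$ bounded.

For Example 4.1, system (7) is linear and satisfies Assumption 2.2 with $M=I$ and $\zeta=0$. The Lie derivative conditions do not depend on coordinates. The transported metric therefore satisfies them too, with $\overline\alpha/\underline\alpha\le(3/2)^4<6$.

For Example 4.2, a difference in $\phi$ decays at rate two. Lemma A.3 and variation of constants give Assumption 2.3 with $K\le C\sqrt q$.

*The input to the receiver.* Work on the event of Lemma A.2, which has probability at least $1-n^{-1/3}$ for large $n$. The hypothesis of either case, with (5) in case (b), gives
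$$c_0\mu\sigma\sqrt d\ge256.\tag{13}$$
Since $\|p\|\le1$, we have $|w|\le U+C\sigma\sqrt d$. Lemma A.3 then bounds $y$ and $\dot Y$ independently of the remaining parameters. Choose the cutoff in $y$ so that it is inactive.

Using the unmollified functions, write $\alpha=\alpha_{v_*}(Y)$ and $\alpha^\circ=\sum_{v\ne v_*}\alpha_v(Y)$. By (6) and Taylor's formula, $w$ has the form in Lemma A.4 with $v=v_*$ and
$$a_0=u+h(0),\quad g_0=\sigma d^{-7/2}g,\quad a=\sigma\langle g,v_*\rangle\alpha,\quad a_1=C_0\sigma\sqrt d\,(\alpha^2+d^{-6}+\alpha^\circ).$$
Here $C_0\ge4$ is universal. Put $r=c_0\mu/(8C_0\mu')$. The bounds on $u$ and $\dot Y$ provide a deterministic $\Lambda$ that does not depend on the receiver's frequencies, rates or saturation level. Apply Lemma A.4 with this $\Lambda$ and a sufficiently small $\eta$.

*Growth of the margin.* Let $\chi=\chi_{v_*}(\bar Y)$. Superadditivity and homogeneity, applied to the increments of $e^t\bar Y$ in (9), give almost everywhere
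$$\dot\chi\ge-\chi+\sigma d^{-5}+\tfrac12c_0\mu\sigma\sqrt d\,\alpha-2\mu'C_0\sigma\sqrt d\,(\alpha^2+d^{-6}+\alpha^\circ).$$
Since $\alpha\le r$, the quadratic term costs at most half of the term linear in $\alpha$. For large $d$, the term containing $d^{-6}$ costs at most $\frac14\sigma d^{-5}$. Furthermore,
$$\alpha\ge\min\{\chi/32,r\}-\eta,\qquad\alpha^\circ\le(-\chi)_++\eta.$$
For small $\eta$, it follows that $\dot\chi>0$ when $\chi$ is near zero. As $\chi(0)=0$, we have $\chi\ge0$ throughout. By (13),
$$\dot\chi\ge-\chi+\tfrac12\sigma d^{-5}+2\min\{\chi,32r\}.$$
Hence $\chi(t)\ge\min\{\frac12\sigma d^{-5}(e^t-1),\,32r\}$. Inequality (13) also gives $\sigma\ge128/\sqrt d$. Therefore $\alpha\ge r/2$ on $[6\log d,T]$, and this interval contains $[T-1,T]$.

*The tracking error.* We have $\alpha^\circ\le\eta\le d^{-6}$, so
$$a/2-a_1\ge\sigma\sqrt d\,(c_0\alpha/4-2C_0d^{-6}).$$
By (10),
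$$\|x(T)-x_d(T)\|\ge|z_*(T)|\ge c\,r\sigma\sqrt d.$$
In Example 4.1, $r$ is a universal constant and $d\ge cn$. This proves (a). In Example 4.2, $r\ge cn^{-\varepsilon/2}$ and $d\ge cn/q$. This proves (b) for large $n$. ∎

## Appendix B: Proof of Theorem 3.2

We bound the entropy of the reachable states, first over a short window and then along the tube. We then bound the filtered error over all admissible paths and close the loop.

Divide $[0,T]$ into $n_T=\lceil\kappa\lambda T\rceil$ windows of length $\tau=1/(\kappa\lambda)$, the last possibly shorter. Put
$$\psi(t)=\sigma_\omega+\sigma e^{-\omega t},\qquad\mu_*=2\sigma_\omega\tau,\qquad\|v\|_*^2=\max_I\frac1{\mu_*}\int_I\frac{\|v\|^2}{\psi},$$
where $I$ ranges over the windows and inputs are extended by zero. Since $\sigma\min\{\tau,1/\omega\}\le\sigma_\omega\tau$, we have $\int_I\psi\le\mu_*$. Consequently,
$$\int_I\|v\|\le\mu_*\|v\|_*,\qquad\|v\|_*\le\sup\|v\|/\sigma_\omega.\tag{14}$$

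Set $R=12\sqrt{\log(6^mn_T/\delta)}$, so that $\rho=6GR\sigma_\omega$. A *$v$-trajectory* is a solution of $\dot x=\hat f+B(u_d+v)$.

In Lemmas B.1–B.3, Assumption 2.2 holds and $d_M$ is the Riemannian distance. We write $b=\sqrt{\overline\alpha}\,\Delta_B$ and $D=\sqrt{\underline\alpha}\,\rho=6bR\sigma_\omega/\lambda$.

**Lemma B.1 (Tracking, after [11]).** *Let $x$ be a $v$-trajectory. From any point at distance $d_0$ from $x(t_0)$, there is a $v'$-trajectory $x'$ with $\|v'-v\|\le\zeta bd_0$ and $d_M(x(t),x'(t))\le e^{-\lambda(t-t_0)}d_0$. Also, solutions of (1) satisfy*
$$\|k_c\|\le\zeta b\,d_M(x,x_d),\qquad d_M(x(t),x_d(t))\le b\int_0^te^{-\lambda(t-s)}\|w\|\,ds.\tag{15}$$

*Proof.* Start from a minimizing geodesic $\gamma(s)$ with $\gamma(0)=x(t_0)$. Move its points with the inputs $u_d+v+k(s)$, where $k(s)=-\zeta\int_0^sB^\top M\gamma_s$. This is a locally Lipschitz equation in $C^1[0,1]$. Assumption 2.2 gives $\partial_t\|\gamma_s\|_M^2\le-2\lambda\|\gamma_s\|_M^2$. Hence the solution is global, and the first claim holds with $v'=v+k(1)$.

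Apply the same computation to the geodesic from $x_d$ to $x$. It shows that $k(1)$ is feasible for the program defining $k_c$, which bounds $\|k_c\|$. The first variation of length then gives $\dot d_M\le-\lambda d_M+b\|w\|$ almost everywhere. ∎

**Lemma B.2 (Entropy over one window).** *Fix an initial point and a subinterval of a window. The endpoints of the $v$-trajectories with $\|v\|_*\le A$ have an $\epsilon$-net for $d_M$ whose logarithmic size is at most $Cm(bA\mu_*/\epsilon)^2$.*

*Proof.* Variations grow at rate at most $\zeta b^2\le1/\tau$. Interpolating between the inputs $0$ and $v$ shows that the endpoint set has diameter at most $2e\,bA\mu_*$. We may assume that $\epsilon$ is smaller than this.

Fix $v$. For $\theta\in[0,1]$ and a Brownian motion $W$, solve from the given point
$$dX^\theta=\big(\hat f+B(u_d+v)\big)dt+\theta\eta\sqrt\psi\sum_jb_j(X^\theta)\circ dW_j.$$
The coefficients are smooth with bounded derivatives, so $X^\theta$ is differentiable in $\theta$, and $z=\partial_\theta X^\theta$ solves the differentiated equation [17]. Up to the factor $\eta\sqrt\psi$, the noise fields of $(X^\theta,z)$ are
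$$\mathcal B_j=\Big(\theta b_j,\ \theta\tfrac{\partial b_j}{\partial x}z+b_j\Big).$$
For $\mathcal E=z^\top Mz$, we use the Killing condition twice:
$$\mathcal B_j\mathcal E=\theta z^\top(\mathcal L_{b_j}M)z+2b_j^\top Mz=2b_j^\top Mz,$$
$$\mathcal B_j^2\mathcal E=2\theta\,b_j^\top(\mathcal L_{b_j}M)z+2b_j^\top Mb_j=2b_j^\top Mb_j.$$
No derivative of the metric remains. The Itô drift of $\mathcal E$ is therefore at most $2\mathcal E/\tau+\eta^2\psi mb^2$. By Gronwall's inequality, the endpoints satisfy
$$\mathbb E\,d_M(X^0,X^1)\le\int_0^1(\mathbb E\,\mathcal E)^{1/2}d\theta\le e\,\eta b\sqrt{m\mu_*}.$$
Choose $\eta$ to make the right side equal to $\epsilon/4$. Then the law $P_v$ of the endpoint $X^1$ gives mass at least $\frac12$ to the open ball of radius $\epsilon/2$ around the deterministic endpoint $X^0$.

The input $v$ amounts to a shift of $W$. By the Cameron–Martin formula and data processing,
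$$\mathrm{KL}(P_v\|P_0)\le\frac1{2\eta^2}\int\frac{\|v\|^2}{\psi}\le\frac{A^2\mu_*}{2\eta^2}.$$
Given $L$ endpoints that are $\epsilon$-separated, their balls are disjoint. One of them has $P_0$-mass at most $1/L$. For the corresponding input, $\mathrm{KL}(P_v\|P_0)\ge\frac12\log L-\log2$. Thus
$$\log L\le16e^2m(bA\mu_*/\epsilon)^2+\log4.$$
The last term is absorbed by our assumption on $\epsilon$. A maximal separated set is a net. ∎

Call a path on an interval $[0,t_1]$ *admissible* if it starts at $x_d(0)$, satisfies $\sigma_x\|\dot x\|+\sigma_\xi\|\dot\xi\|\le V$, and stays within $\rho$ of the plan. In case (a), require also that it is a $v$-trajectory with $\|v\|_*\le7\kappa R$ and $d_M(x,x_d)\le D$. This family does not depend on $\tilde h$.

Let $\mathcal T(t)$ be the set of values of admissible paths at time $t$. For a standard Gaussian vector $g$, put
$$\mathcal W=\sup_t\ \mathbb E\sup_{x\in\mathcal T(t)}\langle g,x\rangle.$$
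Suprema over paths can be taken over a countable dense subfamily, and empty suprema are zero. In case (b), we use only the immediate bound $\mathcal W\le\sqrt n\,\rho$.

**Lemma B.3 (Width of the tube).** *In case (a), $\mathcal T(t)$ is covered by at most $\exp(Cm\kappa^3D^2/\epsilon^2)$ balls of $d_M$-radius $\epsilon$. Moreover,*
$$\mathcal W\le C\kappa^{3/2}\sqrt m\,\rho\log2n.$$

*Proof.* Assume $\epsilon\le D$. Number the windows backward, with window $0$ cut at $t$. Put
$$i_0=\lceil\kappa\log(2D/\epsilon)\rceil,\qquad\epsilon_i=\frac{\epsilon\,e^{i/2\kappa}}{20\kappa}.$$
Grow a tree from the point of the plan at the start of window $i_0$, or from $x_d(0)$ if there are fewer windows. Over window $i$, the children of a node form the $\epsilon_i$-net of Lemma B.2 with $A=19\kappa R$. Since $bA\mu_*\le7D$, the logarithm of the number of leaves is at most
$$\sum_iCmD^2/\epsilon_i^2\le Cm\kappa^3D^2/\epsilon^2.$$

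Follow an admissible path down the tree. In each window, track it using Lemma B.1, and then move to the nearest child. The initial distance is at most $D$, and $\sum_{i\le i_0}\epsilon_i\le D$, so the distance never exceeds $2D$. By (14), the tracking correction has $\|\cdot\|_*$-norm at most $2\zeta bD/\sigma_\omega\le12\kappa R$. The budget $A$ is therefore respected. The final distance is at most
$$De^{-i_0/\kappa}+\sum_ie^{-(i-1)/\kappa}\epsilon_i\le\epsilon.$$

Thus the Euclidean covering numbers of $\mathcal T(t)$ satisfy $\sqrt{\log\mathcal N(s)}\le C\kappa^{3/2}\sqrt m\,\rho/s$. Dudley's chaining bound [16], stopped at scale $s_0$, bounds the width by
$$C\Big(s_0\sqrt n+\int_{s_0}^\rho\sqrt{\log\mathcal N(s)}\,ds\Big).$$
Take $s_0=\rho/\sqrt n$. ∎

**Lemma B.4 (Filtered error over admissible paths).** *Let $H[x]=(1-C(s))\tilde h(\xi(\cdot),x(\cdot))$, and let $Z(t)$ be the supremum of $\|H[x](t)\|$ over admissible paths. With probability at least $1-\delta$,*
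$$\|Z\|_*\le4\sigma_x\mathcal W/\sigma_\omega+R/3.$$

*Proof.* Along a fixed path,
$$H[x](t)=e^{-\omega t}\tilde h(t)+\int_0^t\omega e^{-\omega(t-s)}\big(\tilde h(t)-\tilde h(s)\big)ds.$$
Hence, for a unit vector $a$,
$$\operatorname{sd}\big(a^\top H[x](t)\big)\le\sigma e^{-\omega t}+\min\{2\sigma,V/\omega\}\le\psi(t).$$
Sudakov–Fernique gives $\mathbb E\sup_{x\in\mathcal T(s)}\pm a^\top\tilde h(\xi(s),x)\le\sigma_x\mathcal W$. The impulse response of $1-C(s)$ has total variation at most two. Therefore $\mathbb E\sup_xa^\top H[x](t)\le2\sigma_x\mathcal W$.

Apply Borell–TIS to each $a$ in a $\frac12$-net of the unit sphere with at most $5^m$ points. The variable $\Xi(t)=(Z(t)-4\sigma_x\mathcal W)_+/(2\psi(t))$ then satisfies $\Pr\{\Xi(t)>s\}\le5^me^{-s^2/2}$. It follows that $\mathbb E\,e^{\Xi(t)^2/4}\le6^m$.

Since $\int_I\psi\le\mu_*$, Jensen's inequality gives
$$\mathbb E\exp\Big(\frac1{4\mu_*}\int_I\Xi^2\psi\Big)\le6^m.$$
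By Markov's inequality and a union bound over the windows, $\|2\psi\Xi\|_*\le R/3$ with probability at least $1-\delta$. Now use $Z\le4\sigma_x\mathcal W+2\psi\Xi$ and (14). ∎

**Proof of Theorem 3.2.** We have $\sigma_x\rho/\sigma_\omega=6\vartheta R$. For a small enough universal $c$, Lemma B.3 in case (a) and the bound $\mathcal W\le\sqrt n\rho$ in case (b) give $4\sigma_x\mathcal W/\sigma_\omega\le R/2$. Work on the event of Lemma B.4, where $\|Z\|_*\le5R/6$.

Take a solution satisfying the hypotheses on $[0,t_1]$. Let $t_*\le t_1$ be maximal with $\|w\mathbf 1_{[0,t_*]}\|_*\le R$. For $t\le t_*$, summing (14) over the windows gives
$$\int_0^te^{-\lambda(t-s)}\|w\|\,ds\le(2+\kappa)\mu_*R\le6R\sigma_\omega/\lambda.$$
In case (a), inequality (15) yields $d_M(x,x_d)\le D$ and $\|k_c\|\le6\kappa R\sigma_\omega$. Hence $\|k_c+w\|_*\le7\kappa R$ on $[0,t_*]$. In case (b), interpolate between the inputs $u_d$ and $u_d+w$. Variation of constants then gives $\|x-x_d\|\le6K\Delta_BR\sigma_\omega/\lambda=\rho$.

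In both cases the solution is admissible on $[0,t_*]$. By (1), $\|w\|\le Z+\epsilon_a$ there, and so
$$\|w\mathbf 1_{[0,t_*]}\|_*\le5R/6+1<R.$$
By continuity $t_*=t_1$. The solution therefore stays within $\rho$ of the plan on $[0,t_1]$. ∎
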